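# Asynchronous Iterations with Memory: How Much Convergence Do Critical Sections Buy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $k$ asynchronous processes computing the fixed point of an operator with Lipschitz constant $q$ in the Euclidean norm. Each update uses $m\ge2$ indivisible reads, made during a bounded number of the process's most recent cycles. The reads return either $m$ copies of the whole iterate, as in a method with memory, or $m$ separately locked parts of it. The classical theory guarantees convergence when $q<k^{-1/2}$.

We show that the threshold for convergence, over all non-linear operators and all process speeds, has order
$$k^{-1/2}(k/\log k)^{1/(2m)},$$
with constants independent of $k$, $m$ and the dimension. For two reads this is $(k\log k)^{-1/4}$. The logarithm is caused by unequal speeds, and we determine the order of the threshold for every bound on their ratio. The results extend to all $\ell_p$ norms with $1\le p<\infty$.

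## 1 - Introduction

Suppose that $k$ processes cooperate to solve
$$x=f(x), \tag{1.1}$$
each recomputing one block of $x$ at its own speed.

In [5], Chazan and Miranker characterized the linear operators for which all chaotic iterations converge. In [2], Baudet allowed unbounded delays and introduced *asynchronous iterations with memory*, in which an update depends on $m$ earlier vectors. His main example, the asynchronous Newton method, has $m=2$. He also compared programs that read the iterate inside a critical section with a program that uses no protection, and he measured the time lost in the critical section.

The convergence theorems of [2] make no distinction between these programs. We ask whether the critical section buys anything in return for its cost when an update has to enter it several times. This happens in a method with memory. It also happens for an ordinary operator when the iterate is divided into banks with separate locks.

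The standard sufficient condition for convergence under arbitrary delays is contraction in a weighted maximum norm; see [7], [4], [10] and, for rates, [8]. For an operator with Euclidean Lipschitz constant $q$, it yields the condition $q<k^{-1/2}$, stated for example in [3, Corollary 1]. Consistent and inconsistent reads have been compared for randomized methods in [1] and [13], and experimentally in [6]. In [11], deterministic unbounded delays are handled in the Euclidean norm by damping each step according to its delay. For undamped iterations with several reads, in which every block may be out of date, we know of no condition on $q$ of better order than $k^{-1/2}$.

We prove that, for $m\ge2$ recent reads and speeds differing by a factor of at most $\sigma$, the threshold over all non-linear operators has order
$$k^{-1/2}\left(\frac{k}{\log(2\min(k,\sigma))}\right)^{1/(2m)}. \tag{1.2}$$
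A fixed number of protected reads therefore gains a power of $k$. Once $m$ reaches $\log k$, at most a constant factor is gained.

Section 2 defines the iterations. Section 3 estimates the variation of the iterates, and section 4 deduces the convergence theorem. Section 5 constructs a non-convergent iteration of matching order. Extensions and limitations are discussed in section 6.

Two of our tools are classical: reparametrizing a path by its $p$-variation (see [9]), and chaining (see [14]). Dyadic arguments are also used to bound variations in the variational Rademacher–Menshov theorem of [12]. The reading times in section 5 are chosen by a greedy packing argument of Gilbert–Varshamov type.

## 2 - The class of snapshot iterations

Throughout, $k\ge2$, $m\ge2$ and $1\le p<\infty$. Logarithms are natural unless a base is shown. Let $X=X_1\times\dots\times X_k$ be a product of Banach spaces, with
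$$\|x\|^p=|x_1|^p+\dots+|x_k|^p.$$
The main case is $p=2$, with Euclidean space divided into $k$ blocks. Process $i$ owns the component $x_i$.

### 2.1 - Definitions

**Definition 1:**
Let $F:X^m\to X$, and let $i(1),i(2),\dots$ be a sequence in which each process appears infinitely often. Denote by $w_i(a)$ the position of the $a$-th appearance of $i$, and put $w_i(a)=0$ for $a\le0$. A *snapshot iteration* starting from $x(0)$ is given by
$$x_i(j)=\begin{cases}F_i\big(x(s_1(j)),\dots,x(s_m(j))\big)&\text{if } i=i(j),\\ x_i(j-1)&\text{otherwise.}\end{cases} \tag{2.1}$$
We require that, for a fixed integer $r\ge1$ called the *reach*,
$$w_i(a-r)\le s_\alpha(j)<j\qquad\text{for } j=w_i(a),\ a\ge1,\ 1\le\alpha\le m. \tag{2.2}$$
The sets $(w_i(a-1),w_i(a)]$ are the *cycles* of process $i$. The *speed ratio* is at most $\sigma\in[1,\infty]$ if no cycle contains more than $\sigma$ updates of any one process. ∎

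Each argument in (2.1) is a vector that was actually present in memory at some instant, which is what a critical section provides. When $r=1$, condition (2.2) says only that a process does its reading after its own previous write. The delays $j-s_\alpha(j)$ may be unbounded.

**Definition 2:**
The operator $F$ *has constant $q$* if one of the following holds.

(M) For all arguments,
$$\|F(z^1,\dots,z^m)-F(\tilde z^1,\dots,\tilde z^m)\|\le q\max_\alpha\|z^\alpha-\tilde z^\alpha\|.$$

(B) The processes are partitioned into *banks* $B_1,\dots,B_m$, some possibly empty, and $F(z^1,\dots,z^m)=f(z)$. Here $z_i=z_i^\alpha$ for $i\in B_\alpha$, and $f:X\to X$ is $q$-Lipschitz. ∎

In both cases $f(x)=F(x,\dots,x)$ is $q$-Lipschitz. If $q<1$, it has a unique fixed point $\xi$. Our results are expressed through
$$\Lambda=\log(2\min(k,\sigma)),\qquad \theta=\big(k^{1-1/m}\Lambda^{1/m}\big)^{-1/p}. \tag{2.3}$$
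Since $\log2\le\Lambda\le k$, we have $k^{-1/p}\le\theta<1$. For $p=2$, $\theta$ is the quantity (1.2).

### 2.2 - Examples

Suppose that each process copies the iterate once per cycle and applies a formula with memory to its last $m$ copies. This gives an iteration of type (M) with reach $m$. If all $m$ copies are taken in the current cycle, the reach is $1$.

A solver for (1.1) that collects the iterate from $m$ separately locked banks is of type (B) with reach $1$. With scalar components and $m=k$ banks of one component each, no lock is needed. This is the purely asynchronous method of [2], with one component per process.

## 3 - The variation of the iterates

Fix a snapshot iteration for an operator with constant $q$. In sections 3 and 4, $C$ denotes constants depending only on $p$ and $r$, and $\mu=r+1$.

### 3.1 - Increments

An *interval* is a finite set of consecutive indices, and a *step* is a pair $\{t-1,t\}$. For a sequence $u$ in $X$ and an interval $I$, put
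$$V_i(u;I)=\max_{t_0<\dots<t_n\text{ in }I}\ \sum_{c=1}^n|u_i(t_c)-u_i(t_{c-1})|^p,\qquad V(u;I)=\sum_iV_i(u;I).$$
If $I=[t,t']$ and $I'=[t',t'']$, then
$$V_i(u;I)+V_i(u;I')\le V_i(u;I\cup I')\le2^{p-1}\big(V_i(u;I)+V_i(u;I')\big). \tag{3.1}$$

For $\mathbf t=(t_1,\dots,t_m)$, write $\Phi(\mathbf t)=F(x(t_1),\dots,x(t_m))$. The *view* of the update with index $j$ is $(s_1(j),\dots,s_m(j))$. We give each process a fictitious update number $0$, with view $(0,\dots,0)$.

Let $y_i(j)=f_i(x(0))$ for $j<w_i(1)$, and $y_i(j)=x_i(j)$ afterwards. The difference $x_i-y_i$ changes only at the first update of process $i$. With $\Delta=\|x(0)-f(x(0))\|^p$, it follows that
$$V(x;I)\le2^{p-1}\big(V(y;I)+\Delta\big). \tag{3.2}$$

An *increment* is a triple $(i,a,b)$ with $0\le a<b$. Let $\mathbf t$ and $\mathbf t'$ be the views of updates $a$ and $b$ of process $i$.

- The *size* of the increment is $|\Phi_i(\mathbf t')-\Phi_i(\mathbf t)|^p$.
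- Its *span* is $[w_i(a-r),w_i(b)]$, which contains every entry of both views.
- It *occurs in* $I$ if $w_i(a+1),\dots,w_i(b)$ belong to $I\setminus\{\min I\}$.

A family of increments is *disjoint* if, for each process, the sets $(a,b]$ are pairwise disjoint. We use two facts.

(a) The sum of $V(y;I)$ over pairwise disjoint intervals $I$ equals the total size of a disjoint family, each member of which occurs in one of these intervals.

(b) In a disjoint family, a given step lies in the spans of at most $\mu$ increments of any one process.

Fact (a) restates the definition of $V$. For (b), let $w_i(c-1)<t\le w_i(c)$. If the span of $(i,a,b)$ contains $\{t-1,t\}$, then $a-r<c\le b$. Hence $(a,b]$ meets $\{c,\dots,c+r\}$.

### 3.2 - Two estimates

**Lemma 1:**
Let $V(x;J)\le v$. Consider $n\ge1$ increments with spans in $J$, at most $\nu$ of which belong to any one process. Their total size is at most $Cq^pv\,\nu^{1/m}n^{1-1/m}$.

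**Proof:**
Let $\omega_i(t)=V_i(x;[\min J,t])$. By (3.1),
$$|x_i(t)-x_i(t')|^p\le|\omega_i(t)-\omega_i(t')|.$$
Define $\omega^\alpha=\sum_i\omega_i$ in case (M) and $\omega^\alpha=\sum_{i\in B_\alpha}\omega_i$ in case (B). Put $v_\alpha=\omega^\alpha(\max J)$. Then $\max_\alpha v_\alpha\le v$ in case (M), and $\sum_\alpha v_\alpha\le v$ in case (B).

For $h\ge0$, divide each $[0,v_\alpha]$ into $2^h$ equal parts. Classify the tuples $\mathbf t\in J^m$ according to the parts containing the numbers $\omega^\alpha(t_\alpha)$. This gives nested partitions of $J^m$, with at most $2^{hm}$ classes at level $h$. In either case, two tuples in the same class satisfy
$$\|\Phi(\mathbf t)-\Phi(\mathbf t')\|^p\le2^{-h}q^pv.$$

Choose a representative in each class, and let $P_h\mathbf t$ represent the class of $\mathbf t$ at level $h$. Then
$$\Phi(\mathbf t)-\Phi(P_0\mathbf t)=\sum_{h\ge1}D_h(\mathbf t),\qquad D_h(\mathbf t)=\Phi(P_h\mathbf t)-\Phi(P_{h-1}\mathbf t).$$
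The vector $D_h(\mathbf t)$ depends only on the class of $\mathbf t$ at level $h$, and $\|D_h(\mathbf t)\|^p\le2^{1-h}q^pv$.

List the $2n$ pairs $(i,\mathbf t)$ formed by the process and one of the two views of an increment. Each process appears at most $2\nu$ times. Estimating either pair by pair or class by class, we obtain
$$\sum_{(i,\mathbf t)}|D_h(\mathbf t)_i|^p\le4q^pv\,2^{-h}\min(n,\nu2^{hm}).$$
Let $h_*$ be the real number with $\nu2^{h_*m}=n$. Since $m\ge2$,
$$2^{-h}\min(n,\nu2^{hm})\le\nu^{1/m}n^{1-1/m}\,2^{-|h-h_*|}.$$
Summing over $h$ by Minkowski's inequality gives
$$\sum_{(i,\mathbf t)}|\Phi_i(\mathbf t)-\Phi_i(P_0\mathbf t)|^p\le Cq^pv\,\nu^{1/m}n^{1-1/m}.$$
As $P_0\mathbf t$ does not depend on $\mathbf t$, the triangle inequality completes the proof. ∎

The next lemma combines spans of different scales. Because of (b), a process cannot be fully occupied at every scale at once. This is why the logarithm appears only to the power $1/m$.

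**Lemma 2:**
Suppose that at most $N$ intervals $I$ are given, each with $V(x;I)\le v$. Consider a disjoint family of at most $\mu kNR$ increments, where $R\ge1$, each with its span in one of these intervals. Its total size is at most
$$Cq^pNv\,k^{1-1/m}(\log 2R)^{1/m}.$$

**Proof:**
Assign each increment to an interval $I$ containing its span, and on that interval put $\omega(t)=V(x;[\min I,t])$. By (3.1), $V(x;[t,t'])\le\omega(t')-\omega(t)$. Call this last difference the *mass* of an increment with span $[t,t']$. Increments of mass zero have size zero and can be discarded. By (b), the sum of all the masses is at most $\mu kNv$.

Let $v_h=2^{-h}v$, and let $n_h$ be the number of increments with mass in $(v_h/2,v_h]$. The numbers $u_h=n_h/(kN2^h)$ satisfy
$$\sum_{h\ge0}u_h\le2\mu,\qquad u_h\le\mu R\,2^{-h}. \tag{3.3}$$

Fix $h$. In each interval $I$, consider the $2^h$ windows
$$\{t\in I: cv_h\le\omega(t)\le(c+2)v_h\},\qquad 0\le c<2^h.$$
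Assign each of the $n_h$ increments to a window of its interval that contains its span. A window has variation at most $2v_h$. By (b), it receives at most $4\mu$ increments of any one process.

Apply lemma 1 in each of these windows, of which there are at most $N2^h$. By concavity, the $n_h$ increments have total size at most
$$Cq^pv_h(N2^h)^{1/m}n_h^{1-1/m}=Cq^pNv\,k^{1-1/m}u_h^{1-1/m}.$$
Finally, put $H=1+\lfloor\log_2R\rfloor$. We use Hölder's inequality and the first bound in (3.3) for $h<H$, and the second bound for $h\ge H$:
$$\sum_hu_h^{1-1/m}\le2\mu H^{1/m}+\mu\sum_{h\ge H}2^{-(h-H)/2}\le C(\log2R)^{1/m}.\qquad∎$$

## 4 - Convergence theorem

As in [2], progress is measured along a sequence of indices $j_\ell$. Let $j_0=0$, and let $j_{\ell+1}$ be the first index by which every process has made $\mu$ updates after $j_\ell$. Then $x=y$ from $j_1$ on, and the definitions give:

(c) An increment occurring in $[j_{\ell+1},T]$ has its span in $[j_\ell,T]$. An increment occurring in $[0,T]$ has its span in $[0,T]$.

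When speeds are arbitrary, the number of updates between $j_\ell$ and $j_{\ell+1}$ is unbounded, and one application of lemma 2 is not enough. We therefore measure how fast the variation decreases under subdivision. Put $M=2\mu k$ and
$$[x]_I=\sup_{h\ge0}\ (2M)^h\min_{\mathcal P}\max_{J\in\mathcal P}V(x;J),$$
where $\mathcal P$ runs over the partitions of $I$ into at most $M^h$ intervals. This quantity is finite, because singletons have no variation. Taking $h=0$ shows that $V(x;I)\le[x]_I$.

**Lemma 3:**
If every increment occurring in $I'$ has its span in $I$, then
$$[x]_{I'}\le Cq^pk^{1-1/m}(\log2k)^{1/m}\,[x]_I+2^{p-1}\Delta.$$
The last term can be omitted if $\min I'\ge j_1$.

**Proof:**
Write $A=[x]_I$ and $E=q^pk^{1-1/m}(\log2k)^{1/m}A$. For each $h$, choose a partition $\mathcal P_h$ of $I$ into at most $M^h$ cells, each of variation at most $A(2M)^{-h}$.

Fix $h\ge0$. Cut $I'$ just before $w_i(a)$ whenever $(i,a-1,a)$ occurs in $I'$ and its span is not contained in a cell of $\mathcal P_h$. Such a span contains a step joining two cells. By (b), there are at most $\mu k(M^h-1)$ cuts.

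If $(i,a,b)$ occurs in one of the resulting pieces, its span lies in one cell of $\mathcal P_h$. Indeed, this span is the union of the spans of $(i,a,a+1),\dots,(i,b-1,b)$. Each of these lies in a cell, and consecutive ones intersect.

By (a), the sum of $V(y;J)$ over the pieces $J$ is the total size of a disjoint family of such increments. To each member of positive size, attach the least $g\ge h$ for which its span is not contained in a cell of $\mathcal P_{g+1}$. This number exists because the span has positive variation.

The members with a given $g$ have their spans in cells of $\mathcal P_g$. By (b), there are at most $\mu kM^{g+1}$ of them. Lemma 2, with $N=M^g$, $R=M$ and $v=A(2M)^{-g}$, bounds their total size by $CE2^{-g}$. Summing over $g\ge h$ gives
$$\sum_JV(y;J)\le S_h:=CE\,2^{-h}. \tag{4.1}$$

For $h=0$ there are no cuts, and (3.2) gives $V(x;I')\le CE+2^{p-1}\Delta$. The term in $\Delta$ is unnecessary if $\min I'\ge j_1$. This bounds the term of level $0$ in $[x]_{I'}$.

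To bound the term of level $h+1$, start from the pieces in (4.1). Divide each of them, from left to right, into maximal intervals on which $V(y;\cdot)\le2S_h/M^{h+1}$. An interval that ends at a new cut exceeds this bound when the next index is added to it. By (3.1) and (4.1), at most $M^{h+1}/2$ new cuts are made.

Cut also just before the first update of each process. Now $x-y$ is constant on every interval, so $x$ and $y$ have the same variation there. The number of intervals is at most
$$1+\mu k(M^h-1)+M^{h+1}/2+k\le M^{h+1}.$$
On each of them, $V(x;\cdot)\le2S_h/M^{h+1}\le CE(2M)^{-(h+1)}$, as required. ∎

**Theorem 1:**
There is a constant $C_1\ge1$, depending only on $p$ and $r$, with the following property. Let $F$ be of type (M) or (B) with constant $q$, and suppose that
$$\kappa:=C_1q/\theta\le1/2.$$
Then every snapshot iteration with reach $r$ and speed ratio at most $\sigma$ converges to $\xi$, and
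$$\|x(j)-\xi\|\le8\kappa^\ell\,\|x(0)-\xi\|\qquad\text{for } j\ge j_\ell. \tag{4.2}$$

**Proof:**
We have $\kappa^p=C_1^pq^pk^{1-1/m}\Lambda^{1/m}\le1/2$. We choose $C_1$ large enough to absorb the constants in the two cases below.

Suppose first that $\sigma>k$, so that $\Lambda=\log2k$. Lemma 3 and (c) give
$$[x]_{[0,T]}\le\kappa^p[x]_{[0,T]}+2^{p-1}\Delta,\qquad [x]_{[j_{\ell+1},T]}\le\kappa^p[x]_{[j_\ell,T]}.$$
These quantities are finite, so $[x]_{[j_\ell,T]}\le2^p\kappa^{p\ell}\Delta$ for every $T\ge j_\ell$.

Suppose next that $\sigma\le k$, and put $W_\ell=V(x;[j_\ell,j_{\ell+1}])$. The set $(j_\ell,j_{\ell+1}]$ is covered by $\mu$ cycles of the process $i(j_{\ell+1})$. It therefore contains at most $\mu k\sigma$ updates. Apply (a), (c) and lemma 2 with $N=1$ and $R=\sigma$. Together with (3.1) and (3.2), this gives
$$W_0\le\kappa^pW_0+2^{p-1}\Delta,\qquad W_\ell\le\tfrac12\kappa^p(W_{\ell-1}+W_\ell)\quad(\ell\ge1).$$
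Hence $W_\ell\le2^p\kappa^{p\ell}\Delta$.

In both cases, after summing a geometric series in the second, we obtain
$$\|x(j)-x(T)\|\le4\kappa^\ell\Delta^{1/p}\qquad\text{for } j_\ell\le j\le T.$$
The iterates therefore converge. By (2.2), each $s_\alpha(j)$ tends to infinity. Since every process updates infinitely often and $F$ is continuous, the limit is a fixed point of $f$. As $q<1$, the limit is $\xi$, and $\Delta^{1/p}\le2\|x(0)-\xi\|$. This proves (4.2). ∎

**An example**

Let $X$ be Euclidean, and consider the operator of the asynchronous Newton method,
$$H(x,z)=x-G'(z)^{-1}G(x).$$
Let $\xi$ be a simple root of $G$, and let $G'$ be $\lambda$-Lipschitz on the closed ball $D$ of radius $\varepsilon$ about $\xi$. Assume that $\eta=\lambda\|G'(\xi)^{-1}\|\varepsilon\le1/2$.

On $D$ we have $\|G'(z)^{-1}\|\le2\|G'(\xi)^{-1}\|$, so $H$ is $4\eta$-Lipschitz in $x$. Since $H(\xi,z)=\xi$, it follows that $\|G'(z)^{-1}G(x)\|\le3\varepsilon$. Consequently $H$ is $6\eta$-Lipschitz in $z$. Projecting both arguments onto $D$ gives an operator of type (M) with constant $10\eta$.

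If $20C_1\eta\le\theta$ and $\|x(0)-\xi\|\le\varepsilon/8$, then (4.2) shows that the projections never act. Thus, when $k$ processes share the iterate and use snapshots of bounded reach, the guaranteed radius of convergence has order $(k\log k)^{-1/4}$ for fixed $\lambda\|G'(\xi)^{-1}\|$, whatever their speeds.

## 5 - A non-convergent iteration

**Theorem 2:**
There is an absolute constant $C_2$ with the following property. For all $k,m\ge2$, all $p$ and $\sigma$, and each of the types (M) and (B), there is an operator over $X=\mathbb R^k$ with constant at most $C_2\theta$ that has a non-convergent snapshot iteration of reach $1$ and speed ratio at most $\sigma$.

We first prescribe a periodic motion of the iterate. We then choose reading times so that all the updates in a period see well separated arguments, and define the operator by interpolation.

**Proof:**
For $k$ below any absolute bound, take $f(x)=-x$ with cyclic updates and current values, and enlarge $C_2$. (For type (M), take $F=-z^1$.) We may thus assume that $k$ is large.

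We may also assume that $m\le\log_2k$. Otherwise we use only $\lfloor\log_2k\rfloor$ of the arguments, which increases $\theta^p$ by a factor of at most $4$.

*Parameters.* Put
$$L=\min\left\{\left\lceil\frac{\log k}{12m}\right\rceil,\ 1+\lfloor\log_{100}\sigma\rfloor\right\},\qquad n=\left\lfloor\frac{k-1}{mL}\right\rfloor,\qquad\delta=\frac1{25}\left(\frac Lk\right)^{1/m}.$$
Let $T_g=100^g$ for $0\le g<L$, and let $T=T_{L-1}$. Then $T\le\sigma$ and $L^2T\le400^{L-1}\le k^{1/(2m)}$. For large $k$, it follows that
$$LT\le\delta^{-1/2},\qquad nmL\ge k/2,\qquad nL\delta\ge\frac{\sqrt k}{50m}\ge4T. \tag{5.1}$$

*The motion.* Each of the $m$ banks receives $n$ processes of each *grade* $g=0,\dots,L-1$. We describe their writes in real time. Within a given bank and grade, process number $c\in\{0,\dots,n-1\}$ writes
$$(-1)^aT_g^{1/p}\quad\text{at time}\quad(a+c/n)T_g,\qquad a\in\mathbb Z.$$
At least one process is left over. These *spare* processes belong to the first bank and write $0$ at every integer time. Let $u(t)$ be the resulting vector, which has period $2T$.

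Let $d_g(\tau)$ be the distance from $\tau$ to $2T_g\mathbb Z$. Put $d=d_{L-1}$ and $\psi=\min(Ld,1)$. When $d(\tau)\le1$, all the $d_g(\tau)$ are equal. Hence $\sum_gd_g\ge\psi$ everywhere.

Let $t$ and $t'$ be times at which nobody writes. In a given bank, $u(t)$ and $u(t')$ differ in at least $nd_g(t-t')/T_g-1$ components of grade $g$. Each of these contributes $2^pT_g$ to the $p$-th power of the distance. Therefore
$$\sum_{i\in B_\alpha}|u_i(t)-u_i(t')|^p\ge2^p\big(n\psi(t-t')-2T\big). \tag{5.2}$$

*The reading times.* Here a cycle is the open time interval between consecutive writes of a process that is not spare. There are finitely many cycles modulo $2T$. Put $\gamma_g=L\delta T_g$. By (5.1), $\gamma_g\le\sqrt\delta\le1/5$.

We claim that reading times $\mathbf t=(t_1,\dots,t_m)$ can be chosen in each cycle, avoiding all writing times, so that
$$\sum_\alpha\psi(t_\alpha-t'_\alpha)\ge m\gamma_g \tag{5.3}$$
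whenever $\mathbf t$ and $\mathbf t'$ belong to cycles that are distinct modulo $2T$ and have grades $g\ge g'$.

Treat the cycles in order of increasing grade. In the current cycle, of grade $g$, draw the $t_\alpha$ independently and uniformly. If (5.3) fails for an earlier choice $\mathbf t'$, then $d(t_\alpha-t'_\alpha)<1$ for more than half of the indices $\alpha$.

Suppose that this happens for some $\mathbf t'$ of lower grade. The entries $t_\alpha$ concerned are then within $T_{g-1}+2\le3T_g/100$ of one another, since $d$ is the ordinary distance inside a cycle. At least a quarter of all pairs of entries of $\mathbf t$ are therefore this close. A given pair is this close with probability at most $0.06$. By Markov's inequality, the probability of any conflict with a lower grade is at most $0.24$.

A conflict within grade $g$ can only involve a cycle at distance less than $1$ from the current one, modulo $2T$. There are at most four such cycles for each of the $mn\le k/L$ processes of that grade. For fixed $t'_\alpha$,
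$$\mathbb E\,e^{-\psi(t_\alpha-t'_\alpha)/\gamma_g}\le e^{-1/\gamma_g}+\frac{2\gamma_g}{LT_g}\le\gamma_g^2+2\delta\le3\delta.$$
By independence and Markov's inequality, (5.3) fails for a given $\mathbf t'$ with probability at most $(3e\delta)^m$. The probability of a conflict within the grade is thus at most
$$4(k/L)(3e\delta)^m=4(3e/25)^m<0.43.$$
The two probabilities add up to less than $1$, which proves the claim.

*The operator.* For each cycle, let $z$ be the vector obtained by reading bank $\alpha$ at time $t_\alpha$, for every $\alpha$. Let $b_z$ be the vector whose only non-zero component is the value to be written at the end of the cycle, in the position of the writing process. Thus $\|b_z\|=T_g^{1/p}$.

Put $q=(4/(k\delta))^{1/p}$. For distinct cycles of grades $g\ge g'$, inequalities (5.1)–(5.3) give
$$\|z-z'\|^p\ge2^pm(n\gamma_g-2T)\ge2^{p-2}k\delta T_g=(2/q)^pT_g. \tag{5.4}$$
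The open balls with centers $z$ and radii $\rho_z=\|b_z\|/q$ are therefore disjoint.

We add one more center to start the iteration. Let $x(0)$ be the vector $u(0^-)$ with one spare component replaced by a large number, and let $b_{x(0)}=-u(0^-)$. If the number is large enough, the corresponding ball is disjoint from the others. Define
$$f(x)=\sum_zb_z\max\big(0,\ 1-\|x-z\|/\rho_z\big). \tag{5.5}$$
Each term is $q$-Lipschitz. If $x$ and $x'$ lie in different balls, with centers $z$ and $z'$, then
$$\|f(x)-f(x')\|\le q\big(\rho_z-\|x-z\|+\rho_{z'}-\|x'-z'\|\big)\le q\|x-x'\|.$$
So $f$ is $q$-Lipschitz, $f(z)=b_z$ at every center, and the spare components of $f$ vanish.

*The iteration.* Perform the writes at times $t\ge0$ in chronological order, breaking ties by process number. Each process computes its first update from $x(0)$, and so writes the prescribed value $-u_i(0^-)$. In particular, the large spare component is reset at time $0$.

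All later updates use the reading times chosen above; spare processes may read the current iterate. By induction, the iterate follows $u$ forever and does not converge. The reach is $1$, and the speed ratio is at most $T\le\sigma$.

Finally, $L\ge\Lambda/(24m)$ and $(24m)^{1/m}<7$, so
$$q^p=100\,k^{-1}(k/L)^{1/m}\le700\,\theta^p.$$
This proves the theorem for type (B).

For type (M), use as centers the points $(u(t_1),\dots,u(t_m))$ and $(x(0),\dots,x(0))$ of $X^m$, equipped with the norm $\max_\alpha\|z^\alpha\|$. All banks move identically, so
$$\max_\alpha\|u(t_\alpha)-u(t'_\alpha)\|^p\ge\frac1m\sum_\alpha\|u(t_\alpha)-u(t'_\alpha)\|^p=\|z-z'\|^p.$$
The separation (5.4) persists. Formula (5.5), read in $X^m$, defines the required operator. ∎

**Corollary:**
Fix $p$ and $r$. For either type of operator, let $q^*$ be the supremum of the constants $q$ that guarantee the convergence of all snapshot iterations with reach $r$ and speed ratio at most $\sigma$. Then, for all $k,m\ge2$ and all $\sigma$,
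$$\theta/(2C_1)\le q^*\le C_2\,\theta.$$

| Reads per update | Bounded speed ratio | Arbitrary speeds |
|---|---|---|
| $m=2$ | $k^{-1/4}$ | $k^{-1/4}(\log k)^{-1/4}$ |
| $m=3$ | $k^{-1/3}$ | $k^{-1/3}(\log k)^{-1/6}$ |
| $m\ge\log k$ | $k^{-1/2}$ | $k^{-1/2}$ |

Table 1 - Order of the threshold $q^*$ in the Euclidean norm

## 6 - Extensions and limitations of the results

In theorem 2, the processes may make their $m$ reads in different orders. For fixed $m$, imposing a common order does not change the order of the threshold. To see this, condition the random times on $t_1<\dots<t_m$. The event used for lower grades is symmetric in the entries, so its probability is unchanged. The bound for conflicts within a grade is multiplied by $m!\le m^m$, which is compensated by replacing $\delta$ with $\delta/m$. The inequality $nL\delta\ge4T$ still holds for large $k$, and $q$ is multiplied by $m^{1/p}$.

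The operators of theorem 2 are non-linear, and we claim no sharpness within the class of linear operators. The same applies to iterations with a single read, which theorem 1 covers as a special case of $m=2$. We have not optimized the constants, so the gain over $k^{-1/p}$ is established only for large $k$.

The dependence on the reach is left open. It matters for Newton-type methods in which one derivative is kept for a number of cycles that grows with $k$.

## 7 - Concluding remarks

The measurements of [2] show what a critical section costs. Theorems 1 and 2 show what it provides in the worst case when an update needs several recent reads. With two reads, the admissible Euclidean constant rises from order $k^{-1/2}$ to order $(k\log k)^{-1/4}$. The gain decreases with each further read and is at most a constant factor from $\log k$ reads on.

Unequal speeds lower the threshold, but only up to a point. Once the speed ratio reaches $k$, no further imbalance changes its order, even if the delays are unbounded.
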